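\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}

\title{Minimum Width of Leaky-ReLU Neural Networks:\\ A Short Proof by Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep neural network has the universal approximation property (UAP) only if it is wide enough. For leaky-ReLU networks and the class $C(\cK,\R^{d_y})$, with $\cK\subset\R^{d_x}$ compact, \citet{li2023} showed that the minimum width is $w_{\min}=\max(d_x,d_y)+\Delta(d_x,d_y)$, the least dimension in which diffeomorphisms placed between two affine maps approximate all continuous functions. The existing proofs rest on a theorem from control theory or on the structure of diffeomorphism groups. This paper gives a short proof that uses only calculus and the Stone--Weierstrass theorem. To approximate a diffeomorphism $\Phi$, the network repeats one damped Newton step for the equation $\Phi(x)=0$. This multiplies $\Phi(x)$ by a known small factor and carries $x$ close to the root, where $\Phi$ is nearly affine and can be evaluated by the output layer.
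\end{abstract}

\section{Introduction}

Networks with one hidden layer approximate every continuous function on a compact set when their width is unbounded \citep{cybenko1989,leshno1993}. When the depth is unbounded instead, a fixed width suffices, and one asks for the smallest such width. For leaky-ReLU networks under the uniform norm, \citet{li2023} and \citet{hwang2023} identified it with a number that is defined by topology alone.

The substance of their result is that networks of width $N$ approximate every diffeomorphism of $\R^N$. There is no spare neuron in which to keep the input while the output is computed. Both proofs therefore decompose the diffeomorphism by an external theorem and then approximate the pieces in several stages, as listed in Table~\ref{tab:proofs}.

\begin{table}[ht]
\centering
\caption{Proofs that leaky-ReLU networks of width $N$ approximate diffeomorphisms of $\R^N$.$^\dagger$}
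\label{tab:proofs}
\smallskip
\small
\begin{tabular}{p{2.6cm}p{5.2cm}p{6.9cm}}
\toprule
References & Results quoted & Further steps\\
\midrule
\citet{li2023} & Diffeomorphisms as controlled flows \citep{caponigro2011}; UAP of shallow networks & Stability of time-dependent ODEs, convergence of a splitting scheme, and networks for the split steps, following \citet{duan2022}\\
\midrule
\citet{hwang2023} & Reduction to single-coordinate maps \citep{teshima2020} & Networks for affine coupling flows, a lemma that corrects a map on one slice, and an induction over slices\\
\midrule
This paper & Stone--Weierstrass theorem & One Newton step, repeated\\
\bottomrule
\end{tabular}

\smallskip
$\dagger$ All three also use that width one suffices for increasing functions of one variable. We prove this as well.
\end{table}

We show that no decomposition theorem is needed. Let $\ell$ be the linearization of a diffeomorphism $\Phi$ at its root, and let $g$ be a network that imitates a Newton step with damping $h$. For suitable $h$ and $n$,
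\begin{equation}\label{eq:idea}
\Phi\approx(1-h)^{-n}\,\ell\circ g^n ,
\end{equation}
where $g^n$ is the $n$-th iterate of $g$. If errors are measured after applying $\Phi$, the error analysis of the iteration reduces to the identity $(1-h)\delta+h\delta=\delta$.

\subsection{Contributions}
\begin{itemize}
\item[1.] We give a self-contained proof of the main theorem of \citet{li2023}, in the corrected form of their arXiv version (Theorem~\ref{th:main} below). It covers all dimensions, all compact sets and every fixed positive slope other than $1$. It uses no theory of differential equations, no Gronwall inequality and no factorization of diffeomorphisms.
\item[2.] The construction in Section~\ref{sec:approach} applies directly to $C^1$ diffeomorphisms of either orientation. The resulting network consists of one repeated block and an affine output map.
\end{itemize}

\subsection{Related work}

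\textbf{Width bounds.} For ReLU networks, \citet{hanin2017} proved $d_x+1\le w_{\min}\le d_x+d_y$ under the uniform norm. Exact widths under $L^p$ norms were found by \citet{park2021} and \citet{cai2023}. Evaluating $\Delta(d_x,d_y)$ is a separate problem from the theorem proved here. For instance, \citet{hwang2023} obtained $w_{\min}=4$ for $d_x=d_y=2$, and \citet{chu2026} obtained $w_{\min}=d_x+d_y$ for $d_x\in\{2,3,4,7,8\}$ and $d_y\le d_x$.

\medskip\noindent
\textbf{Approximation of diffeomorphisms.} The closest earlier construction is that of \citet{duan2022}, who approximate flow maps by narrow leaky-ReLU networks. We take two ideas from them: increasing functions can be approximated at width one, and a small step along a sum of ridge fields can be split into one step for each field. Later work on flows \citep{duancai2023,caitai2026} also passes from diffeomorphisms to flows by quoting a controllability result. The route of \citet{hwang2023} goes through \citet{teshima2020}, whose reduction uses the simplicity of a group of diffeomorphisms. For the lower bound we keep the smoothing argument of \citet{li2023}, written with one parameter as in \citet{chu2026}.

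\medskip\noindent
\textbf{Newton's method and rescaling.} The ingredients of \eqref{eq:idea} are classical. The continuous Newton method shrinks $\Phi(x)$ without changing its direction \citep{smale1976}, and inexact Newton methods measure the error of a step by its residual \citep{dembo1982}. Recovering a map from rescaled iterates of a contraction goes back to \citet{koenigs1884}. The same rescaling underlies the deformation $\Phi(tx)/t$ of a diffeomorphism fixing the origin \citep[\S6]{milnor1965}, which \citet{andersen1992} used to approximate holomorphic automorphisms. That deformation could replace the control theorem in \citet{li2023}, but it leaves a time-dependent ODE to be approximated and discretized. Our contribution is to combine these ingredients so that this analysis disappears too.

\subsection{Organization}
Section~\ref{sec:main} states the theorem and divides it into two inclusions. Section~\ref{sec:approach} presents the construction and proves its central lemma. Section~\ref{sec:dim}, which the proof does not use, checks the conventions behind $\Delta(d_x,d_y)$, and Section~\ref{sec:discussion} comments on the method. The remaining proofs are in Appendix~\ref{app:proofs}.

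\section{Main results}\label{sec:main}

For $s>0$, let $\sigma_s(t)=t$ if $t>0$ and $\sigma_s(t)=st$ if $t\le0$. Fix a slope $a>0$ with $a\neq1$. The activation is $\sigma=\sigma_a$, applied to each coordinate. We write $\cN_N(d,d')$ for the set of networks of width $N$ from $\R^d$ to $\R^{d'}$, that is, the maps
\begin{equation}\label{eq:net}
f=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,\qquad L\ge1,
\end{equation}
where $A_1:\R^d\to\R^N$, $A_2,\dots,A_L:\R^N\to\R^N$ and $A_{L+1}:\R^N\to\R^{d'}$ are affine. Since adjacent affine maps merge, composing such a network with another one, or with an affine map, gives a network of width $N$.

We write $\cD_N(d,d')$ for the set of maps $\beta\circ\Phi\circ\alpha$, where $\alpha:\R^d\to\R^N$ and $\beta:\R^N\to\R^{d'}$ are affine and $\Phi$ is a diffeomorphism of $\R^N$. Diffeomorphisms are of class $C^r$ for a fixed $r$ with $1\le r\le\infty$. The choice of $r$ will not matter.

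\subsection{Main theorem}

\begin{definition}
Let $\cK\subset\R^{d_x}$ be compact. A set of maps has the $C$-UAP if its restrictions to $\cK$ are dense in $C(\cK,\R^{d_y})$ under the uniform norm. Let $w_{\min}$ and $d_{\min}$ be the least $N\ge1$ for which $\cN_N(d_x,d_y)$ and $\cD_N(d_x,d_y)$, respectively, have the $C$-UAP. Put $\Delta(d_x,d_y)=d_{\min}-\max(d_x,d_y)$.
\end{definition}

We have $d_{\min}\le d_x+d_y$, because polynomial maps are dense and each polynomial map $q$ is obtained from the diffeomorphism $(x,y)\mapsto(x,y+q(x))$ by setting $y=0$ and projecting.

\begin{theorem}[\citealp{li2023}]\label{th:main}
For every compact $\cK\subset\R^{d_x}$ and every $N\ge1$, the sets $\cN_N(d_x,d_y)$ and $\cD_N(d_x,d_y)$ have the same closure in $C(\cK,\R^{d_y})$. Consequently,
\[
w_{\min}=\max(d_x,d_y)+\Delta(d_x,d_y),
\]
and leaky-ReLU networks of width $N$ have the $C$-UAP exactly when $N\ge w_{\min}$.
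\end{theorem}

\subsection{Proof ideas}

There are two inclusions to prove.
\begin{enumerate}
\item Networks are limits of maps in $\cD_N$. This gives $w_{\min}\ge d_{\min}$.
\item Maps in $\cD_N$ are limits of networks. This gives $w_{\min}\le d_{\min}$.
\end{enumerate}
For Part 1, one rounds off the corner of $\sigma$ and perturbs the inner weight matrices to be invertible.

\begin{lemma}\label{lem:lower}
Every $f\in\cN_N(d_x,d_y)$ is a uniform limit on $\cK$ of maps in $\cD_N(d_x,d_y)$.
\end{lemma}

For Part 2, the first and last layers absorb $\alpha$ and $\beta$. It remains to approximate $\Phi$, which is the subject of the next section.

\section{Step-iteration-rescaling approach}\label{sec:approach}

Let $\Phi$ be a $C^1$ diffeomorphism of $\R^N$. Denote its root and its linearization at the root by
\[
x_*=\Phi^{-1}(0),\qquad \ell(x)=D\Phi(x_*)(x-x_*).
\]
The construction has three parts.
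\begin{itemize}
\item[1)] (\textbf{Step}) Find a network $g$ that imitates the damped Newton step $x\mapsto x-h\,[D\Phi(x)]^{-1}\Phi(x)$, so that $\Phi\circ g\approx(1-h)\Phi$.
\item[2)] (\textbf{Iteration}) Repeat it $n$ times, so that $\Phi\circ g^n\approx\lambda\Phi$ with $\lambda=(1-h)^n$.
\item[3)] (\textbf{Rescaling}) For small $\lambda$, the points $g^n(x)$ are close to $x_*$, where $\Phi$ can be replaced by $\ell$. Dividing by $\lambda$ gives \eqref{eq:idea}.
\end{itemize}

\subsection{Theory of the step-iteration-rescaling approach}

Let $\cA_N$ be the set of maps $\R^N\to\R^N$ that are, on each compact set, uniform limits of networks in $\cN_N(N,N)$. The first lemma supplies the building block.

\begin{lemma}\label{lem:ridge}
If $u,w\in\R^N$ satisfy $0<|w\cdot u|<1$ and $b\in\R$, then the map $T(x)=x+u\cos(w\cdot x+b)$ belongs to $\cA_N$.
\end{lemma}

In suitable linear coordinates, $T$ applies an increasing function to the first coordinate and fixes the others, so this is a statement about one variable. When such maps are close to the identity, composing them adds their displacements to first order. Sums of cosines approximate every continuous vector field, and in particular the Newton field. This leads to the second lemma.

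\begin{lemma}\label{lem:step}
Let $\Omega\subset\R^N$ be compact and $\delta>0$. For every sufficiently small $h>0$, there is a network $g\in\cN_N(N,N)$ such that
\begin{equation}\label{eq:step}
\|\Phi(g(x))-(1-h)\Phi(x)\|\le h\delta\qquad\text{for all }x\in\Omega.
\end{equation}
\end{lemma}

The third lemma carries out the iteration and the rescaling. It yields Part 2 of Theorem~\ref{th:main}.

\begin{lemma}\label{lem:diffeo}
On each compact set, $\Phi$ is a uniform limit of networks of the form $\lambda^{-1}\ell\circ g^n$, where $g\in\cN_N(N,N)$, $n\ge1$ and $0<\lambda<1$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:diffeo}}

Choose $R>0$ so that the given compact set lies in $\Omega=\{x:\|\Phi(x)\|\le R\}$. The set $\Omega$ is compact because $\Phi^{-1}$ is continuous. Let $0<\varepsilon<1$. The map $\ell\circ\Phi^{-1}$ fixes the origin, and its derivative there is the identity. Hence there is $\lambda\in(0,1)$ such that
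\begin{equation}\label{eq:linear}
\|\ell(z)-\Phi(z)\|\le\varepsilon\|\Phi(z)\|\qquad\text{whenever }\|\Phi(z)\|\le2\lambda R.
\end{equation}
Put $\delta=\varepsilon\lambda R$. Take $n$ so large that Lemma~\ref{lem:step} applies with $h=1-\lambda^{1/n}$, and let $g$ be the network it provides.

For $x\in\Omega$, inequality \eqref{eq:step} gives $\|\Phi(g(x))\|\le(1-h)R+h\delta\le R$. Thus $g(\Omega)\subset\Omega$, and \eqref{eq:step} holds at every iterate of $x$. The errors $E_k=\|\Phi(g^k(x))-(1-h)^k\Phi(x)\|$ therefore satisfy
\[
E_0=0,\qquad E_{k+1}\le(1-h)E_k+h\delta,
\]
and so $E_k\le\delta$ for all $k$. For $z=g^n(x)$, this says that $\|\Phi(z)-\lambda\Phi(x)\|\le\varepsilon\lambda R$. In particular $\|\Phi(z)\|\le2\lambda R$, and \eqref{eq:linear} gives $\|\ell(z)-\Phi(z)\|\le2\varepsilon\lambda R$. Adding the two errors and dividing by $\lambda$, we obtain
\[
\|\lambda^{-1}\ell(g^n(x))-\Phi(x)\|\le3\varepsilon R\qquad\text{for all }x\in\Omega.
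\]
Since $R$ does not depend on $\varepsilon$, the lemma follows. \qed

\section{Effect of the domain and the biases}\label{sec:dim}

The notation $\Delta(d_x,d_y)$ does not mention $\cK$. Also, \citet{li2023} call $\alpha$ and $\beta$ linear, a word they use for maps $x\mapsto Wx+b$ as well. The next lemma shows that neither point is ambiguous on a compact domain.

\begin{lemma}\label{lem:conventions}
The number $d_{\min}$ is the same for all compact $\cK\subset\R^{d_x}$ with nonempty interior. For these sets $\Delta(d_x,d_y)\ge0$, and $d_{\min}$ does not change if $\alpha$ and $\beta$ are required to have zero bias.
\end{lemma}

\section{Discussion}\label{sec:discussion}

\textbf{General activation.} In Part 2, the activation enters only through Lemma~\ref{lem:ridge}. Networks of width $N$ with any other continuous activation therefore approximate all diffeomorphisms of $\R^N$ as soon as they approximate the maps $T$ of that lemma.

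\medskip\noindent
\textbf{Smoothness.} The usual analysis of a discretized flow needs a Lipschitz vector field, an exponential bound on the growth of errors, and an argument that the trajectories stay where the estimates hold. Our Newton field need only be continuous. In the coordinate $y=\Phi(x)$, the step is approximately the contraction $y\mapsto(1-h)y$, which damps old errors and keeps a ball invariant. Since Part 1 produces $C^\infty$ diffeomorphisms and Part 2 accepts $C^1$ diffeomorphisms, $d_{\min}$ is the same for every $r\ge1$.

\medskip\noindent
\textbf{Approximation rate.} Like Theorem~\ref{th:main} itself, the proof is qualitative, and we claim no bound on the depth. The output layer contains the factor $1/\lambda$, so its weights may be large when high accuracy is required.

\appendix

\section{Notations}

\textbf{Diffeomorphism.} A $C^r$ diffeomorphism of $\R^N$ is a bijection $\Phi$ such that $\Phi$ and $\Phi^{-1}$ are of class $C^r$. Its Jacobian matrix $D\Phi(x)$ is invertible at every point. \citet{li2023} do not name a differentiability class, and their proof uses a theorem on smooth diffeomorphisms. We allow any $r\ge1$.

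\medskip\noindent
\textbf{Stone--Weierstrass theorem.} An algebra of continuous real functions on a compact set $\Omega$ that contains the constants and separates points is uniformly dense in $C(\Omega,\R)$ \citep[Theorem~7.32]{rudin1976}.

\medskip\noindent
\textbf{Vectors.} The norm $\|\cdot\|$ is Euclidean, and $e_1=(1,0,\dots,0)$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:lower}}
\begin{proof}
Let $f$ be as in \eqref{eq:net}. For $\eta\ge0$, put
\[
\rho_\eta(t)=\tfrac{1+a}{2}\,t+\tfrac{1-a}{2}\sqrt{t^2+\eta^2},\qquad
\Phi_\eta=\rho_\eta\circ(A_L+\eta\,\id)\circ\rho_\eta\circ\cdots\circ(A_2+\eta\,\id)\circ\rho_\eta ,
\]
with $\rho_\eta$ applied to each coordinate. For $\eta>0$, the function $\rho_\eta$ is smooth and $\rho_\eta'\ge\min(1,a)$, so it is a diffeomorphism of $\R$. The affine maps $A_i+\eta\,\id$ are invertible for all but finitely many $\eta$. Hence $\Phi_\eta$ is a $C^\infty$ diffeomorphism for all small $\eta>0$. The map $A_{L+1}(\Phi_\eta(A_1x))$ is continuous in $(\eta,x)$ and equals $f(x)$ at $\eta=0$, because $\rho_0=\sigma$. It therefore converges to $f$ uniformly on $\cK$ as $\eta\to0$.
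\end{proof}

\subsection{Proof of Lemma \ref{lem:ridge}}
\begin{proof}
The set $\cA_N$ is closed under composition. Indeed, let $F,G\in\cA_N$, and let networks $g_k$ converge uniformly to $G$ on a given compact set. Their values on that set lie in one closed ball. If networks $f_k$ converge uniformly to $F$ on this ball, then $f_k\circ g_k\to F\circ G$ uniformly on the given set, since $F$ is uniformly continuous on the ball.

For $\varphi:\R\to\R$, put $\hat\varphi(x)=(\varphi(x_1),x_2,\dots,x_N)$, and call $\varphi$ \emph{admissible} if $\hat\varphi\in\cA_N$. On a compact set and for large $C$, the network $x\mapsto\sigma(x+m)-m$ equals the identity if $m=(C,C,\dots,C)$, and equals $\hat\sigma$ if $m=(0,C,\dots,C)$. So $\cA_N$ contains all affine maps, and $\sigma$ is admissible. Since $\sigma_{1/a}(t)=-\sigma(-t)/a$ and $\sigma_s\circ\sigma_{s'}=\sigma_{ss'}$, the functions
\[
\kappa_{c,s}(t)=c-\sigma_s(c-t)=
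\begin{cases}t,&t\le c,\\ c+s(t-c),&t>c,\end{cases}
\qquad c\in\R,\quad s\in\{a^k:k\in\mathbb{Z}\},
\]
are admissible. Here $s$ can be arbitrarily large or arbitrarily close to $0$, because $a\ne1$.

We claim that every continuous, strictly increasing $\varphi$ is admissible. Given nodes $t_0<\dots<t_J$, we build a strictly increasing admissible $\psi$ that agrees with $\varphi$ at all nodes. A translation does so at $t_0$. Suppose $\psi$ does so at $t_0,\dots,t_j$, and put $y=\varphi(t_j)$ and $z=\psi(t_{j+1})>y$. As $c$ moves from $z$ to $y$, the value $\kappa_{c,s}(z)$ moves from $z$ to $y+s(z-y)$. For $s$ large enough or small enough, it passes through $\varphi(t_{j+1})$, since $\varphi(t_{j+1})>y$. The corresponding $\kappa_{c,s}$ fixes $(-\infty,y]$, so $\kappa_{c,s}\circ\psi$ agrees with $\varphi$ at $t_0,\dots,t_{j+1}$. Once all nodes are matched, monotonicity gives
\[
|\psi-\varphi|\le\max_j\bigl(\varphi(t_{j+1})-\varphi(t_j)\bigr)\qquad\text{on }[t_0,t_J].
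\]
Taking fine partitions of an arbitrary compact interval proves the claim.

Finally, let $P$ be the matrix whose first row is $w$ and whose other rows form a basis of $u^\perp$. It is invertible because $w\cdot u\neq0$, and $Pu=(w\cdot u)e_1$. Hence $T=P^{-1}\circ\hat\varphi\circ P$ with $\varphi(t)=t+(w\cdot u)\cos(t+b)$. This function is strictly increasing because $|w\cdot u|<1$, so $T\in\cA_N$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
By the product formula for cosines, the functions $\cos(w\cdot x+b)$ span an algebra. It contains the constants and separates points. Apply the Stone--Weierstrass theorem to each component of the continuous field $-[D\Phi(x)]^{-1}\Phi(x)$. Since $D\Phi$ is bounded on $\Omega$, we get
\[
p(x)=\sum_{i=1}^M u_i\cos(w_i\cdot x+b_i)\qquad\text{with}\qquad\max_{x\in\Omega}\|D\Phi(x)p(x)+\Phi(x)\|<\delta .
\]
After a small perturbation of the vectors $u_i$ and $w_i$, we may assume that $w_i\cdot u_i\ne0$ for all $i$. Define
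\[
g_h=T_{M,h}\circ\cdots\circ T_{1,h},\qquad T_{i,h}(x)=x+h\,u_i\cos(w_i\cdot x+b_i).
\]
By Lemma~\ref{lem:ridge} and closure under composition, $g_h\in\cA_N$ for all small $h>0$. Each $T_{i,0}$ is the identity, so $g_0=\id$, and the chain rule gives $\partial_hg_h|_{h=0}=p$. The $C^1$ map $E(h,x)=\Phi(g_h(x))-(1-h)\Phi(x)$ thus satisfies
\[
E(0,x)=0,\qquad\partial_hE(0,x)=D\Phi(x)p(x)+\Phi(x).
\]
By compactness, $\|\partial_hE\|<\delta$ on $[0,h_0]\times\Omega$ for some $h_0>0$. Integrating in $h$ gives $\max_{x\in\Omega}\|E(h,x)\|<h\delta$ for $0<h\le h_0$. As $\Phi$ is uniformly continuous on bounded sets, this strict inequality persists when $g_h$ is replaced by a network $g$ close enough to it on $\Omega$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
By Lemma~\ref{lem:lower}, $\cN_N(d_x,d_y)$ lies in the closure of $\cD_N(d_x,d_y)$. Conversely, let $\beta\circ\Phi\circ\alpha\in\cD_N(d_x,d_y)$. Lemma~\ref{lem:diffeo} gives networks $f_k\in\cN_N(N,N)$ that converge to $\Phi$ uniformly on $\alpha(\cK)$. The networks $\beta\circ f_k\circ\alpha\in\cN_N(d_x,d_y)$ then converge to $\beta\circ\Phi\circ\alpha$ uniformly on $\cK$. So the two closures coincide for every $N$, and $w_{\min}=d_{\min}$. Adding a neuron with zero weights to each layer shows that $\cN_N(d_x,d_y)\subset\cN_{N+1}(d_x,d_y)$. Hence the $C$-UAP holds exactly for $N\ge w_{\min}$.
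\end{proof}

\subsection{Proof of Lemma \ref{lem:conventions}}
\begin{proof}
The $C$-UAP of $\cD_N(d_x,d_y)$ is preserved under invertible affine changes of $\cK$. It also passes to compact subsets, since it suffices to approximate polynomial maps. Each of two compact sets with nonempty interior contains an affine copy of the other, so they have the same $d_{\min}$.

Let $\cK$ contain the closed ball with center $x_0$ and radius $R>0$. If $N<d_x$, then $\alpha$ is constant on some line through $x_0$. Every map in $\cD_N(d_x,d_y)$ is then at uniform distance at least $R/2$ from $x\mapsto\|x-x_0\|e_1$. If $N<d_y$, every such map takes its values in an affine hyperplane, so these maps cannot approximate a function with $d_y+1$ affinely independent values. Thus $d_{\min}\ge\max(d_x,d_y)$.

For $N\ge d_y$, a small perturbation makes the linear part $B$ of $\beta$ surjective, and then $\beta(z)=B(z+c)$ for some $c\in\R^N$. The translation by $c$ and the bias of $\alpha$ can both be absorbed into $\Phi$. Requiring zero biases therefore leaves $d_{\min}$ unchanged.
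\end{proof}

\end{document}
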